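# How Much Can a Large Batch Accelerate Zeroth-Order Optimization?

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order methods evaluate a batch of $\ell$ function values in each round. For objectives that are $(L_0,L_1)$-smooth with respect to a matrix $H$, Ye and Luo bound the number of rounds needed to reach an $\varepsilon$-stationary point by $\tilde O((\|H\|+\mathrm{tr}(H)/\ell)\varepsilon^{-2})$. This bound stops improving when $\ell$ exceeds the effective rank $r=\mathrm{tr}(H)/\|H\|$. We show that the largest eigenvalue can be replaced by the $(\log\ell)$-th largest, and by nothing of smaller order. We assume exact function values, a spectrum that decays at most polynomially, small $\varepsilon$, and dimension at least polylogarithmic in $\ell$ and $1/\varepsilon$. In this setting, $O((\lambda_{\log\ell}+\mathrm{tr}(H)/\ell)\varepsilon^{-2})$ rounds suffice when $H$ is known. Every randomized method needs $\Omega(\lambda_{\log\ell}\,\varepsilon^{-2})$ rounds, even if it also receives gradients. These bounds match for $\ell\ge r^2$. For the spectra $\lambda_i=i^{-p}$ with $p\ne1$, we determine the complexity for every batch size. When $p>1$ it is $\Theta(\varepsilon^{-2}/\log^p(2\ell))$, and it is attained without knowing the eigenvectors of $H$.

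## 1 Introduction

Zeroth-order (ZO) methods minimize an objective from its values alone. They are used for policy search (Salimans et al., 2017) and for fine-tuning language models (Malladi et al., 2023), and their evaluations are easy to run in parallel. The adaptive ZO method draws $\ell$ random directions $s_i$ and updates

$$x_{t+1}=x_t-\frac{\eta}{\sigma_t}\sum_{i=1}^{\ell}\frac{f(x_t+\alpha s_i)-f(x_t)}{\alpha}\,s_i,$$

where $\sigma_t$ is the standard deviation of the sampled values. Ye and Luo (2026) show that $\sigma_t$ tracks the gradient norm. For deterministic objectives that are $(L_0,L_1)$-smooth with respect to $H$, they obtain the iteration bound

$$T=O\Big(\frac{\|H\|}{\varepsilon^2}+\frac{\mathrm{tr}(H)}{k\,\varepsilon^2}\Big)\qquad\text{with}\qquad \ell=16k\log\frac{4T}{\delta},\tag{1.1}$$

where $\delta$ is the failure probability.

As the batch grows, (1.1) levels off at the rate of gradient descent. However, a batch can also search many distant points at once, which is effective in the few directions of large curvature. We ask how far (1.1) can be improved for a given $H$ by an arbitrary use of the batch.

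Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $H$, and let $j_\ell=\lceil\log_2(2\ell)\rceil$. The following summary assumes that the spectrum decays at most polynomially (Definition 2), and that $\varepsilon$ is small and $d$ is at least polylogarithmic, as specified in (4.4). Constants depend on the decay parameters.

- First, we give a method that knows $H$ and uses $O((\lambda_{j_\ell}+\mathrm{tr}(H)/\ell)L_0\Delta/\varepsilon^2)$ rounds, where $\Delta$ bounds the initial gap. It ranks many candidate points by cheap estimates of their gradient norms, and computes a sketched gradient at only one of them (Theorems 1 and 3).
- Second, we prove that every randomized method needs $\Omega(\lambda_{j_\ell}L_0\Delta/\varepsilon^2)$ rounds, even if it knows $H$ and receives gradients. The hard function uses $O(j_\ell)$ coordinates at its full curvature, and geometrically smaller curvature on each further block (Theorems 2 and 3).
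- Finally, the upper bound is optimal whenever $\ell\ge(\mathrm{tr}(H)/\|H\|)^2$. For $\lambda_i=i^{-p}$, it is optimal for all $\ell$ if $p>1$, and also if $p<1$ and $L_0\Delta/\varepsilon^2\gtrsim d^p$. For $p>1$, a method based on the best of $\ell$ Gaussian probes attains it without the eigenvectors. This improves (1.1) by a factor of order $\log^p(2\ell)$ (Corollary 4).

### 1.1 Related Works

**Weak Dimension Dependence.** Trace-dependent upper bounds for ZO methods appear in Yue et al. (2023), Malladi et al. (2023) and Ye et al. (2025). Peng et al. (2026) show that the trace determines the randomized query complexity in high dimension, in the worst case over $H$. Their randomized lower bound uses quadratics whose spectrum depends on $\varepsilon$. Xia and Yuan (2026) prove an $\Omega(d\varepsilon^{-2})$ query bound for $H=I$ when $d\gtrsim\varepsilon^{-2}\log(1/\varepsilon)$. Dividing a query bound by $\ell$ addresses only the second term of (1.1).

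**Lower Bounds and Parallel Methods.** Carmon et al. (2020) prove that gradient descent is optimal in high dimension. The dimension was reduced to logarithmic by Wu et al. (2026), to seven by Zhou et al. (2026), and to six, up to logarithmic factors, by Ou et al. (2026). The last two are the closest constructions to ours. They also nest copies of a hard instance, and Zhou et al. also bound the expected fraction of the instance that is skipped. These results concern sequential queries and $H=I$.

For parallel queries and $H=I$, Zhou et al. (2025) show that polynomial batches do not help in high dimension, and give algorithms with few rounds in constant dimension. Speculative evaluation gives comparison-based methods a speed-up of order $\log\ell$ (Teytaud and Teytaud, 2010). We know of no earlier matching bounds that relate the batch size to the decay of the spectrum in this problem.

## 2 Preliminaries

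### 2.1 Notations

For a positive semi-definite matrix $A$, let $\|x\|_A=\sqrt{x^\top Ax}$. We fix a nonzero $d\times d$ matrix $H\succeq0$ and write

$$\tau=\mathrm{tr}(H),\qquad \mu_\ell=\lambda_{j_\ell}+\frac{\tau}{\ell},\qquad \Pi(\mu)=\prod_{i:\,\lambda_i>\mu}\frac{18\lambda_i}{\mu}.$$

The function $\Pi$ is nonincreasing, and an empty product equals one. The letters $c,C$ denote positive constants that may change between lines. They are absolute unless stated otherwise.

### 2.2 Problem Settings

Fix $L_0>0$ and $L_1\ge0$, and let $L(x)=L_0+L_1\|\nabla f(x)\|$. Our smoothness condition is that of Ye and Luo (2026).

**Assumption 1.** The function $f:\mathbb R^d\to\mathbb R$ is differentiable. Whenever $\|y-x\|_H\le1/(L_1\sqrt{\lambda_1})$,

$$|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le\frac{L(x)}2\|y-x\|_H^2.$$

**Assumption 2.** We have $f(0)-\inf f\le\Delta$.

We write $U=L_0\Delta/\varepsilon^2$ and call $x$ $\varepsilon$-stationary if $\|\nabla f(x)\|\le\varepsilon$.

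**Definition 1.** In each round, an algorithm with batch size $\ell$ submits at most $\ell$ points and then receives their exact values. It may be randomized and may know $H,L_0,L_1,\Delta,\varepsilon$. Let $T^*(H,\ell)$ be the least $T$ for which some algorithm queries an $\varepsilon$-stationary point within $T$ rounds with probability at least $1/2$, for every $f$ satisfying Assumptions 1 and 2.

In our upper bounds the stationary point is an iterate, as in (1.1). Our lower bounds cover all queried points.

**Definition 2.** Let $\kappa\ge1$ and $p\ge0$. The spectrum is *$(\kappa,p)$-regular* if $\lambda_i\le\kappa(j/i)^p\lambda_j$ for all $1\le i\le j\le d$.

### 2.3 Algorithm Description

The algorithm tries to obtain the progress of $n$ sequential steps in at most three rounds. Fix an even integer $n\ge100$ with $nL_1\varepsilon\le L_0$, and set

$$\Gamma=10^7,\qquad \eta=\frac{\varepsilon}{\Gamma L_0\tau},\qquad \theta=\frac{n\eta\varepsilon}{64}.$$

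Let $x$ be the current iterate, and let $S=[s_1,\dots,s_n]\in\mathbb R^{d\times n}$ have independent $\mathcal N(0,1)$ entries. The *reference run* starts at $X_0=x$, and $X_t$ is a point of least value among $X_{t-1}$ and $X_{t-1}\pm\eta s_t$. This is the three-point method of Bergou et al. (2020). For $z\in\mathbb R^n$, define

$$x_z=x+\eta\sqrt n\,Sz,\qquad \phi(z)=f(x_z),\qquad M=S^\top HS/\tau.$$

Every $X_t$ equals $x_z$ for some $z$ with $\|z\|\le1$.

> **Algorithm 1.** Query $x=0$ and repeat the following phase.
> 1. Draw a fresh $S$. Run one of the two jumps below to obtain $\hat z$ and $\phi(\hat z)$.
> 2. If $\phi(\hat z)\le f(x)-\theta$, move to $x_{\hat z}$.
> 3. Otherwise execute the reference run in $n$ rounds, with iterates $X_1,\dots,X_n$, and continue from $X_n$.

**Gaussian jump.** Let $\gamma=\frac14\log\ell$. Query $\phi$ at $\ell$ independent samples of $\mathcal N(0,I_n/\gamma)$, and return the best one.

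**Net jump.** This jump uses $H$. Let

$$W=(I+M)^{-1/2},\qquad g_a=W\nabla\phi(a),\qquad N=\sqrt{n\,\Pi(\tau/n)},\qquad m=\lceil4\log(4nN)\rceil.$$

The *norm estimate* of a vector $g$ is twice the root mean square of $\langle g,\zeta_i\rangle$ over $m$ fresh standard Gaussian vectors $\zeta_i$. It plays the role of $\sigma_t$ in the adaptive ZO method.

1. Choose a set $\mathcal A$ of at most $N$ points such that every point of the Euclidean unit ball is within distance $7$ of $\mathcal A$ in $\|\cdot\|_{I+M}$.
2. In the first round, obtain for each $a\in\mathcal A$ the value $\phi(a)$ and norm estimates $\sigma_a$ of $g_a$ and $\sigma'_a$ of $\nabla f(x_a)$. Among the points with $L_0+L_1\sigma_a'\le30L_0$, select one minimizing $\phi(a)-7\sigma_a$.
3. In the second round, compute an approximation $\hat g$ of $g_a$ at the selected point, coordinate by coordinate.
4. In the third round, query and return $\hat z=a-28W\hat g/\|\hat g\|$, or $\hat z=a$ if $\hat g=0$.

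If step 1 or the selection is impossible, the jump returns $\hat z=0$.

All directional derivatives are replaced by forward differences. By Assumption 1, a difference at $y$ in direction $v$ with small radius $\alpha$ has error at most $\alpha L(y)\|v\|_H^2/2$. We choose $\alpha$ after drawing the directions, so that the resulting errors in $\sigma_a,\sigma'_a,\hat g$ are at most $\beta L(x_a)$. Here $\beta>0$ satisfies $\beta L_1\le1/2$ and $60\beta L_0\le\theta/1000$.

The largest round of the net jump has size at most

$$\max\{N(2m+1),\,n\}\le C\max\{(n\,\Pi(\tau/n))^{2/3},\,n\}\le C\max\{n,\,\Pi(\tau/n)^2\}.\tag{2.1}$$

## 3 Convergence Analysis

### 3.1 Events

Fix a phase and condition on its starting point. The reference run is determined by $S$, whether or not it is executed. Call step $t$ *good* if

$$|\langle\nabla f(X_{t-1}),s_t\rangle|\ge\tfrac12\|\nabla f(X_{t-1})\|\qquad\text{and}\qquad\|s_t\|_H^2\le10\tau.$$

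We use three events:

- $\mathcal E_1$: each half of the reference run contains at least $n/8$ good steps.
- $\mathcal E_2$: the set $\mathcal A$ in the net jump exists.
- $\mathcal E_3$: with exact derivatives, each norm estimate of a vector $g$ in the net jump lies in $[\|g\|,4\|g\|]$.

**Lemma 1.** *Given the past, each step is good with probability at least $1/2$. The events $\mathcal E_1,\mathcal E_2,\mathcal E_3$ fail with probabilities at most $1/n$, $2/n$ and $1/n$, respectively.*

*Proof.* The first condition for a good step holds with probability greater than $0.6$. The second fails with probability at most $0.1$ by Markov's inequality. The number of good steps in each half therefore dominates a $\mathrm{Binomial}(n/2,1/2)$ variable. Hoeffding's inequality gives $\mathbb P(\mathcal E_1^c)\le2e^{-n/16}\le1/n$. Lemma A.1(b) gives $\mathbb P(\mathcal E_3^c)\le4Ne^{-m/4}\le1/n$.

For $\mathcal E_2$, let $\mu=\tau/n$. Split $H=H_1+H_2$, where $H_1$ contains the $k$ eigenvalues larger than $\mu$, and let $M_i=S^\top H_iS/\tau$. Lemma A.1(a) with $t=\sqrt n$ gives $\|M_2\|\le9$, except with probability $e^{-n/2}\le1/n$. By Lemma A.2 and Markov's inequality, except with probability $1/n$,

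$$\det(I+M_1)\le n\prod_{i\le k}\frac{2\lambda_i}{\mu}.$$

Let $\mathcal A$ be a maximal subset of the unit ball with pairwise $M_1$-distances greater than one. Let $\mathcal B$ be the unit ball of the range of $M_1$, whose dimension is at most $k$. The balls $M_1^{1/2}a+\frac12\mathcal B$, for $a\in\mathcal A$, are disjoint and lie in $\frac32(I+M_1)^{1/2}\mathcal B$. Comparing volumes gives

$$|\mathcal A|\le3^k\det(I+M_1)^{1/2}\le N.$$

By maximality, each $z$ in the unit ball has some $a\in\mathcal A$ with $\|z-a\|_{M_1}\le1$. Since $\|z-a\|\le2$, we get $\|z-a\|_{I+M}^2\le4+1+36<49$. ∎

### 3.2 Properties of the Jumps

**Lemma 2.** *If $\|h\|_M\le\Gamma/2$, then $L(x_{z+h})\le3L(x_z)$ and*

$$|\phi(z+h)-\phi(z)-\langle\nabla\phi(z),h\rangle|\le\frac{32\theta}{\Gamma}\cdot\frac{L(x_z)}{L_0}\,\|h\|_M^2.\tag{3.1}$$

*Proof.* Since $nL_1\varepsilon\le L_0$ and $\tau\ge\lambda_1$,

$$\|x_{z+h}-x_z\|_H=\eta\sqrt{n\tau}\,\|h\|_M\le\frac1{2L_1\sqrt{\lambda_1}}.$$

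Apply Lemma A.3 and Assumption 1, and use $L_0\eta^2n\tau=64\theta/\Gamma$. ∎

The *target* of a phase is the first $X_t$ with $t\ge n/2$ and $L(X_t)\le2L_0$, if one exists. We write it as $x_{z^*}$ with $\|z^*\|\le1$. A jump *misses* if the target exists and $\phi(\hat z)>\phi(z^*)+\theta$.

**Lemma 3.** *The net jump misses with probability at most $3/n$.*

*Proof.* Assume that $\mathcal E_2$ and $\mathcal E_3$ hold and that the target exists. For every $a\in\mathcal A$,

$$\tfrac12L(x_a)\le L_0+L_1\sigma'_a\le5L(x_a).$$

Thus every point eligible for selection has $L(x_a)\le60L_0$, and hence

$$\|g_a\|-\frac{\theta}{1000}\le\sigma_a\le4\|g_a\|+\frac{\theta}{1000}.$$

Choose $a^*\in\mathcal A$ with $\|z^*-a^*\|_{I+M}\le7$. Lemma 2 gives $L(x_{a^*})\le6L_0$, so $a^*$ is eligible. Since $|\langle\nabla\phi(a),h\rangle|\le\|g_a\|\,\|h\|_{I+M}$, inequality (3.1) gives

$$\phi(z^*)\ge\phi(a^*)-7\|g_{a^*}\|-0.001\,\theta.$$

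At the selected point $a$ we have $\|\hat g-g_a\|\le\theta/1000$. This implies

$$\langle\nabla\phi(a),\hat z-a\rangle\le-28\|g_a\|+0.056\,\theta.$$

Also $\|\hat z-a\|_M\le28$, so the remainder in (3.1) is at most $32\cdot60\cdot28^2\,\theta/\Gamma\le0.16\,\theta$. Therefore

$$\phi(\hat z)\le\phi(a)-7\sigma_a+0.23\,\theta\le\phi(a^*)-7\sigma_{a^*}+0.23\,\theta\le\phi(z^*)+\theta.$$

The probability bound follows from Lemma 1. ∎

The next proof uses the classical Gaussian shift argument, which relates small-ball probabilities to covering numbers (Kuelbs and Li, 1993).

**Lemma 4.** *If $\ell\ge\det(I+nH/\tau)^8$, the Gaussian jump misses with probability at most $2/n$.*

*Proof.* Since $\det(I+nH/\tau)\ge1+n$, we have $e^\gamma\ge n\det(I+nH/\tau)$ and $\gamma\ge1$. Lemma A.2 and Markov's inequality give $\log\det(I+M)\le\gamma$, except with probability $1/n$. Fix such an $S$ for which the target exists, and consider

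$$\mathcal K=\{h:\ \|h\|_M\le2,\ \ |\langle z^*,h\rangle|\le2,\ \ \langle\nabla\phi(z^*),h\rangle\le0\}.$$

Under $Q=\mathcal N(0,(I+M)^{-1}/\gamma)$,

$$\mathbb E\|h\|_M^2=\frac{\mathrm{tr}(M(I+M)^{-1})}{\gamma}\le\frac{\log\det(I+M)}{\gamma}\le1,\qquad\mathbb E\langle z^*,h\rangle^2\le1.$$

The first two constraints thus define a symmetric set of $Q$-measure at least $1/2$. Hence $Q(\mathcal K)\ge1/4$.

For $h\in\mathcal K$, the density of a probe at $z^*+h$, divided by the density of $Q$ at $h$, equals

$$\det(I+M)^{-1/2}\exp\Big(-\frac\gamma2\|z^*\|^2-\gamma\langle z^*,h\rangle+\frac\gamma2\|h\|_M^2\Big)\ge e^{-3\gamma}.$$

All $\ell=e^{4\gamma}$ probes therefore avoid $z^*+\mathcal K$ with probability at most $\exp(-e^\gamma/4)\le1/n$. By (3.1), each point of $z^*+\mathcal K$ has value at most $\phi(z^*)+256\,\theta/\Gamma$. ∎

### 3.3 Descent Analysis and Main Results

**Lemma 5.** *Suppose $L_1\varepsilon\le L_0$. A good step from a point with gradient $g$, where $\|g\|>\varepsilon$, decreases $f$ by at least $\eta\|g\|/4$. Consequently, the three-point method alone reaches an $\varepsilon$-stationary iterate in $O(\tau U+1)$ expected rounds, for every $\ell\ge1$.*

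*Proof.* At such a point, $L\le2L_0\|g\|/\varepsilon$. The trial steps have $H$-norm at most $\eta\sqrt{10\tau}\le1/(L_1\sqrt{\lambda_1})$. By Assumption 1, the better one decreases $f$ by at least

$$\frac{\eta\|g\|}2-\frac{10L_0\tau\eta^2\|g\|}{\varepsilon}\ge\frac{\eta\|g\|}4.$$

At most $4\Delta/(\eta\varepsilon)=4\Gamma\tau U$ such steps can occur. Each step is good with conditional probability at least $1/2$ and takes at most two rounds. ∎

**Theorem 1.** *Let $f$ satisfy Assumptions 1 and 2. Let $0<\mu\le\tau$ and $L_1\varepsilon\le L_0\mu/\tau$. Suppose that one of the following holds:*

$$\text{(a)}\ \ \ell\ge C\max\{\tau/\mu,\ \Pi(\mu)^2\},\qquad\qquad\text{(b)}\ \ \ell\ge\det(I+H/\mu)^8.$$

*Then an algorithm with batch size $\ell$ reaches an $\varepsilon$-stationary iterate in*

$$O\Big(\frac{\mu L_0\Delta}{\varepsilon^2}+\frac\tau\mu\Big)$$

*expected rounds. In case (a) the algorithm uses $H$. In case (b) it uses $H$ only through the numbers $\tau$ and $\mu$.*

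*Proof.* If $\tau/\mu<100$, use Lemma 5. Otherwise let $n$ be the largest even integer at most $\tau/\mu$, so that $\mu\le\tau/n\le2\mu$. Run Algorithm 1 with the net jump in case (a), which fits the batch by (2.1), and with the Gaussian jump in case (b).

Call a phase *exceptional* if $\mathcal E_1$ fails or the jump misses. By Lemmas 1, 3 and 4, this has conditional probability at most $4/n$. Every phase takes at most $2n$ rounds, and no phase increases $f$.

Consider a non-exceptional phase with no $\varepsilon$-stationary iterate. If its jump is accepted, it takes at most three rounds and decreases $f$ by at least $\theta$.

Otherwise the reference run is executed, and Lemma 5 gives

$$f(X_{n/2})\le f(x)-\frac{n\eta\varepsilon}{32}=f(x)-2\theta.$$

If a target existed, the jump would have been accepted. So no target exists, and every gradient in the second half has norm greater than $L_0/L_1\ge n\varepsilon$. By Lemma 5, this phase decreases $f$ by at least $2n\theta$.

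There are thus at most $\Delta/\theta$ phases of these two kinds, and together they take at most $3\Delta/\theta$ rounds.

Let $P$ count the phases up to the first stationary iterate, truncated at an arbitrary finite number. Let $P'$ count the exceptional phases among them. Then

$$P\le\Delta/\theta+1+P',\qquad\mathbb EP'\le\frac4n\,\mathbb EP.$$

It follows that $\mathbb EP'\le(8/n)(\Delta/\theta+1)$, and monotone convergence removes the truncation. Including the last phase, the expected number of rounds is $O(\Delta/\theta+n)$. Finally, $\Delta/\theta=64\Gamma\tau U/n$. ∎

**Remark 1.** Computing $g_a$ at every net point would cost $nN$ queries. Ranking by norm estimates replaces this product by the maximum in (2.1). This is why the two terms of $\mu_\ell$ add.

## 4 Lower Bound Analysis

### 4.1 The Hard Function

Fix monotone $C^\infty$ functions $\chi_1,\chi_2,\chi_3,\psi:\mathbb R\to[0,1]$ as follows.

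| Function | Equals $1$ on | Equals $0$ on | Slope condition |
|---|---|---|---|
| $\chi_1$ | $(-\infty,0.2]$ | $[0.3,\infty)$ | none |
| $\chi_2$ | $[0.5,\infty)$ | $(-\infty,0.1]$ | $\chi_2'\ge1/3$ on $[0.2,0.3]$ |
| $\chi_3$ | $(-\infty,0.1]$ | $[5,\infty)$ | $\chi_3'\le-1/3$ on $[0.3,3]$ |
| $\psi$ | $(-\infty,2]$ | $[3,\infty)$ | none |

Set

$$a_k=2^{3k/4},\quad b_k=2^{7k/8},\quad e_k=\sum_{j=1}^ka_j,\quad D_0=2000,\quad D_k=2D_{k-1}+2a_k.$$

Then $2^kD_0\le D_k\le C2^k$, $e_{k-1}\le2b_k$ and $e_k\le3a_k$.

Let $m_1,m_2,\dots$ be block sizes, and let $n_k=m_1+\dots+m_k$. We define random functions $G_k$ on $\mathbb R^{n_k}$, starting from $G_0=0$. Take two independent copies $A,B$ of $G_{k-1}$ and an independent uniform point $u$ in the unit ball of $\mathbb R^{m_k}$. For $(y,z)\in\mathbb R^{n_{k-1}}\times\mathbb R^{m_k}$, let $\rho=\|z/a_k-u\|$ and

$$\begin{aligned}E&=D_{k-1}+A(y)+a_k\big[1-\psi(A(y)/b_k)\,\chi_3(\rho)\big],\\ G_k(y,z)&=\chi_1(\rho)B(y)+(1-\chi_1(\rho))E+a_k\chi_2(\rho).\end{aligned}\tag{4.1}$$

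Induction gives $0\le B\le D_{k-1}\le E$ and $B\le G_k\le D_k$. We also define deterministic penalties by $R_0=0$ and

$$R_k(y,z)=R_{k-1}(y)+a_k(\|z\|/a_k-1)_+^2,$$

and set $F_k=G_k+R_k$.

The construction places two problems in series on the same coordinates $y$. Initially, $G_k$ looks like $A$ plus a constant. Once $A$ is nearly minimized, a slope towards $u$ appears in the new block. Reaching $u$ replaces $A$ by the fresh problem $B$. This switch has height $O(2^k)$ and length of order $a_k$, so the new block needs curvature only $O(2^{-k/2})$.

### 4.2 Properties of the Hard Function

**Lemma 6.** *Let $t\ge1$. At every point where $\|t\nabla G_k+\nabla R_k\|<1/3$, we have $G_k\le e_k$.*

*Proof.* We use induction on $k$, the case $k=0$ being trivial. Suppose $\rho\ge0.2$, and let $v=(z/a_k-u)/\rho$, a unit vector in the last block. Since $\chi_1'\le0$ and $B\le E$,

$$\partial_vG_k\ge\chi_2'(\rho)+(1-\chi_1(\rho))\,\psi(A/b_k)\,|\chi_3'(\rho)|\ge0.\tag{4.2}$$

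The function $(\|\cdot\|-1)_+^2$ is convex and vanishes at $u$. Hence

$$\partial_vR_k\ge\frac{(\|z\|/a_k-1)_+^2}{\rho}\ge\frac{(\rho-2)_+^2}{\rho}.$$

These inequalities exclude $\rho\in[0.2,0.3]$ and $\rho\ge3$.

If $0.3<\rho<3$, then $\chi_1(\rho)=0$ and $\nabla_yG_k=t'\nabla A$, where

$$t'=1-\frac{a_k}{b_k}\,\psi'(A/b_k)\,\chi_3(\rho)\ge1.$$

The induction hypothesis with multiplier $tt'$ gives $A\le e_{k-1}\le2b_k$. Then $\psi(A/b_k)=1$, and (4.2) gives $\partial_vG_k\ge1/3$, a contradiction.

Therefore $\rho<0.2$, where $G_k=B+a_k\chi_2(\rho)$. The induction hypothesis for $B$ gives $G_k\le e_{k-1}+a_k=e_k$. ∎

**Lemma 7.** *There is an absolute constant $C_1$ such that every realization of $F_K$ satisfies, for all $x$ and all $h=(h_1,\dots,h_K)$,*

$$|F_K(x+h)-F_K(x)-\langle\nabla F_K(x),h\rangle|\le\frac{C_1}2\sum_{k=1}^K2^{-k/2}\|h_k\|^2.$$

*Proof.* Let $\xi_k=\|h_k\|/a_k$, and let dots denote derivatives in direction $h$. Let $P_k$ and $V_k$ be the suprema of $|\dot G_k|$ and $|\ddot G_k|$ over all points and realizations.

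Each $\chi_i(\rho)$ is constant for $\rho\le0.1$. So it is smooth, with $|\dot\chi_i|\le C\xi_k$ and $|\ddot\chi_i|\le C\xi_k^2$. Since $a_k/b_k=2^{-k/8}$ and $a_k/b_k^2=2^{-k}$,

$$\begin{aligned}|\dot E|&\le(1+C2^{-k/8})P_{k-1}+Ca_k\xi_k,\\ |\ddot E|&\le(1+C2^{-k/8})V_{k-1}+C\big(2^{-k}P_{k-1}^2+P_{k-1}\xi_k+a_k\xi_k^2\big).\end{aligned}$$

Differentiating (4.1) gives

$$\begin{aligned}\dot G_k&=\chi_1\dot B+(1-\chi_1)\dot E+\dot\chi_1(B-E)+a_k\dot\chi_2,\\ \ddot G_k&=\chi_1\ddot B+(1-\chi_1)\ddot E+2\dot\chi_1(\dot B-\dot E)+\ddot\chi_1(B-E)+a_k\ddot\chi_2.\end{aligned}$$

In each line, the first two terms form a convex combination. Using $|B-E|\le C2^k$ and $2P_{k-1}\xi_k\le2^{-k}P_{k-1}^2+2^k\xi_k^2$, we obtain

$$\begin{aligned}P_k&\le(1+C2^{-k/8})P_{k-1}+C2^k\xi_k,\\ V_k&\le(1+C2^{-k/8})V_{k-1}+C\big(2^{-k}P_{k-1}^2+2^k\xi_k^2\big).\end{aligned}$$

The product $\prod_k(1+C2^{-k/8})$ converges. Hence $P_k\le C\sum_{j\le k}2^j\xi_j$, and the Cauchy–Schwarz inequality gives $P_k^2\le C2^{k/2}\sum_{j\le k}2^{3j/2}\xi_j^2$. Consequently,

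$$V_K\le C\sum_{k\le K}\Big(2^{-k/2}\sum_{j<k}2^{3j/2}\xi_j^2+2^k\xi_k^2\Big)\le C\sum_{j\le K}2^j\xi_j^2=C\sum_{j\le K}2^{-j/2}\|h_j\|^2.$$

Finally, the penalty on block $k$ has a $(2/a_k)$-Lipschitz gradient, and $1/a_k\le2^{-k/2}$. ∎

We now choose the block sizes. Fix an integer $w\ge1$, let $\bar m=\lceil\log_2(w\ell)\rceil+5$, and set $m_k=k\bar m$ for $k\ge2$. For the first block we allow two choices:

$$\text{(i)}\ \ w=1\ \text{ and }\ m_1=\bar m,\qquad\qquad\text{(ii)}\ \ m_1=100w\ell.$$

**Lemma 8.** *Let $K\ge1$. An algorithm with batch size $\ell$ that receives values of $G_K$ queries a point with $G_K\le e_K$ within $2^{K-2}w$ rounds with probability at most $1/5$. In case (i), this remains true if it also receives gradients.*

*Proof.* Let $T_k=2^{k-1}w$. For an algorithm querying $G_k$ and a threshold $\vartheta\ge0$, let $Y$ count the rounds before the first round containing a point with $G_k\le\vartheta$. Define

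$$\delta_k(\vartheta)=\sup_{\text{algorithms}}\ \frac{\mathbb E(T_k-Y)_+}{T_k}.$$

We prove by induction that

$$\delta_k(\vartheta)\le0.04+\sum_{j=2}^k\Big(\frac{3b_j}{2^{j-1}D_0}+2^{-4j}\Big)+\frac{\vartheta}{2^{k-1}D_0}.\tag{4.3}$$

This is trivial if $\vartheta\ge2^{k-1}D_0$, so we may assume $\vartheta<D_{k-1}$.

Call a query a *hit* if $\rho\le1/2$. A query independent of $u$ is a hit with probability at most $2^{-m_k}$. By (4.1), every query with $G_k\le\vartheta$ is a hit and satisfies $B\le\vartheta$.

*Base case.* It suffices to show that a hit occurs in the first $w$ rounds with probability at most $0.04$. In case (i), this probability is at most $\ell2^{-m_1}\le1/32$.

Case (ii) uses a standard symmetry argument, as in Peng et al. (2026). The value of $G_1$ is determined by $\|u\|$ and $\langle z,u\rangle$. Reveal $\|u\|$ and process the $q=w\ell$ queries one at a time. Gram–Schmidt gives $q$ orthonormal vectors whose span contains all the queries. Each vector is determined by the random seed, by $\|u\|$, and by the coordinates of $u$ along the earlier vectors. Given these, the remaining component of $u$ is uniform on a sphere in their orthogonal complement.

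The squared distance $Z$ from $u$ to the span therefore has the same law as for a fixed subspace. Thus $Z\le1$ and $\mathbb EZ=(m_1-q)/(m_1+2)$. A hit forces $Z\le1/4$. Markov's inequality for $1-Z$ bounds its probability by

$$\frac43\cdot\frac{q+2}{m_1+2}\le0.04.$$

*Induction step.* Let $Y_1$ count the rounds before the first hit. Let $Y_2=Y-Y_1$, with $Y_2=\infty$ if there is no hit. Then

$$(T_k-Y)_+\le(T_{k-1}-Y_1)_++(T_{k-1}-Y_2)_+.$$

Condition on $u$, $A$ and the seed. Replies before the first hit do not involve $B$. So $Y_1$ and the queries of round $Y_1+1$ are fixed independently of $B$. From that round on, the run is an algorithm querying $B$, since each reply for $G_k$ can be computed from one reply for $B$. Hence

$$\mathbb E(T_{k-1}-Y_2)_+\le T_{k-1}\,\delta_{k-1}(\vartheta).$$

To bound $Y_1$, run the algorithm with the same seed on the auxiliary function $D_{k-1}+A(y)+2a_k$. This run is an algorithm querying $A$, and it is independent of $u$. Let $Y'$ count its rounds before it first queries a point with $A\le3b_k$. Its first $T_{k-1}$ rounds contain a hit with probability at most $T_{k-1}\ell2^{-m_k}\le2^{-4k}$.

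The auxiliary function equals $G_k$ wherever $\rho>1/2$ and $A>3b_k$. If no such hit occurs, the two runs therefore agree through round $\min\{Y',T_{k-1}\}$, and $Y_1\ge\min\{Y',T_{k-1}\}$. Hence

$$\mathbb E(T_{k-1}-Y_1)_+\le T_{k-1}\big(\delta_{k-1}(3b_k)+2^{-4k}\big).$$

Adding the two estimates gives

$$\delta_k(\vartheta)\le\tfrac12\big(\delta_{k-1}(\vartheta)+\delta_{k-1}(3b_k)+2^{-4k}\big),$$

which proves (4.3). The identities used in this step hold on open sets, so the step also applies to gradient replies.

The sum in (4.3) is at most $0.04$, and $e_K/(2^{K-1}D_0)\le0.003$. Thus $\delta_K(e_K)\le0.1$. Markov's inequality gives $\mathbb P(Y<T_K/2)\le1/5$. ∎

### 4.3 Main Results

**Theorem 2.** *There is an absolute constant $C_0\ge1$ with the following property. Choose the blocks as in (i) or (ii). Let $\mu U\ge2C_0$ and $K=\lfloor\log_2(\mu U/C_0)\rfloor$. If $n_K\le d$ and $\lambda_{n_k}\ge2^{-k/2}\mu$ for all $1\le k\le K$, then*

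$$T^*(H,\ell)\ge\frac{w\mu}{8C_0}\cdot\frac{L_0\Delta}{\varepsilon^2}.$$

*The hard functions satisfy Assumption 1 with $L_1=0$. In case (i), the bound also holds for algorithms that receive gradients.*

*Proof.* Work in an eigenbasis of $H$, and define

$$f(x)=\frac{16C_1\varepsilon^2}{L_0\mu}\,F_K\Big(\frac{L_0\mu}{4C_1\varepsilon}(x_1,\dots,x_{n_K})\Big).$$

All eigenvalues on block $k$ are at least $\lambda_{n_k}$. By Lemma 7, the first-order remainder of $f$ is therefore at most

$$\frac{L_0\mu}2\sum_k2^{-k/2}\|h_k\|^2\le\frac{L_0}2\|h\|_H^2$$

in absolute value. Since $F_K\ge0$ and $F_K(0)\le D_K\le C2^K$, Assumption 2 holds for large enough $C_0$.

We have $\|\nabla f\|=4\varepsilon\|\nabla F_K\|$. By Lemma 6, every $\varepsilon$-stationary point corresponds to a point with $G_K\le e_K$. The penalty $R_K$ is known, so a query to $f$ can be answered by one query to $G_K$. By Lemma 8, every algorithm has a realization on which it succeeds within $2^{K-2}w$ rounds with probability at most $1/5$. Finally, $2^K\ge\mu U/(2C_0)$. ∎

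**Theorem 3.** *Let the spectrum of $H$ be $(\kappa,p)$-regular. There are constants $c,C$, depending only on $\kappa$ and $p$, such that the following holds. If*

$$d\ge C\log(2d\ell)\log^2(\lambda_1U),\qquad U\ge C\max\Big\{\frac1{\lambda_{j_\ell}},\frac\tau{\mu_\ell^2}\Big\},\qquad L_1\varepsilon\le\frac{L_0\mu_\ell}{2\tau},\tag{4.4}$$

*then, with $\tau_\varepsilon=\max\{i\lambda_i:\lambda_iU\ge C\}$,*

$$c\Big(\lambda_{j_\ell}+\frac{\tau_\varepsilon}\ell\Big)\frac{L_0\Delta}{\varepsilon^2}\ \le\ T^*(H,\ell)\ \le\ C\Big(\lambda_{j_\ell}+\frac\tau\ell\Big)\frac{L_0\Delta}{\varepsilon^2}.$$

*The lower bound $c\lambda_{j_\ell}L_0\Delta/\varepsilon^2$ also holds for algorithms that receive gradients.*

*Proof.* Constants in this proof may depend on $\kappa$ and $p$.

*Upper bound.* By Markov's inequality, it suffices to bound the expected number of rounds. For bounded $\ell$, use Lemma 5. Otherwise let $k=\lfloor c'j_\ell\rfloor\ge1$ for a small constant $c'$. Regularity and $k^k/k!\le e^k$ give

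$$\Pi(\lambda_k)^2\le\prod_{i\le k}\big(18\kappa(k/i)^p\big)^2\le(18\kappa e^p)^{2k}\le2\sqrt\ell.$$

Take $\mu=\max\{\lambda_k,C'\tau/\ell\}$, where $C'\ge1$ is the constant in Theorem 1(a). For large $\ell$, condition (a) holds and $\mu\le\tau$. Regularity gives $\mu_\ell/2\le\mu\le C\mu_\ell$. Theorem 1 now gives $O(\mu_\ell U+\tau/\mu_\ell)$ rounds, and (4.4) absorbs the second term.

*First term of the lower bound.* Use choice (i), so that $j_\ell\le n_k\le5j_\ell k^2$. Take $\mu=c\lambda_{j_\ell}$ with $c$ small. Then $K\le\log_2(\lambda_1U)$, and (4.4) gives $\mu U\ge2C_0$ and $n_K\le d$. For $k\le K$,

$$\lambda_{n_k}\ge\frac{\lambda_{j_\ell}}{\kappa(5k^2)^p}\ge2^{-k/2}\mu.$$

Theorem 2 gives $T^*\ge c\lambda_{j_\ell}U$, also with gradient replies.

*Second term of the lower bound.* Let $i$ attain $\tau_\varepsilon$. If $j_\ell\le i<200\ell$, then $i\lambda_i/\ell\le200\lambda_{j_\ell}$. If $i<j_\ell$, then

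$$\frac{i\lambda_i}{\ell}\le\frac{\kappa j_\ell^{p+1}}{\ell}\,\lambda_{j_\ell}\le C\lambda_{j_\ell}.$$

In both cases the first term suffices.

If $i\ge200\ell$, use choice (ii) with $w=\lfloor i/(200\ell)\rfloor$ and $\mu=c\lambda_i$. Then $m_1\le i/2$ and $\bar m\le\log_2i\le i/2$. It follows that

$$n_k\le ik^2,\qquad n_K\le d/2+K^2\log_2d\le d.$$

Regularity gives $\lambda_{n_k}\ge\lambda_i/(\kappa k^{2p})\ge2^{-k/2}\mu$. Theorem 2 gives $T^*\ge cw\lambda_iU$, and $w\ge i/(400\ell)$. ∎

**Corollary 4.** *Under the hypotheses of Theorem 3, the following hold with constants depending only on $\kappa$ and $p$.*

1. *If $\ell\ge(\tau/\lambda_1)^2$, then $T^*(H,\ell)=\Theta(\lambda_{j_\ell}L_0\Delta/\varepsilon^2)$.*
2. *If $\lambda_i=i^{-p}$ with $0\le p<1$, and $U\ge Cd^p$, then*
$$T^*(H,\ell)=\Theta\Big(\Big(\frac1{\log^p(2\ell)}+\frac{d^{1-p}}\ell\Big)\frac{L_0\Delta}{\varepsilon^2}\Big).$$
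3. *If $\lambda_i=i^{-p}$ with $p>1$, then*
$$T^*(H,\ell)=\Theta\Big(\frac{L_0\Delta}{\varepsilon^2\log^p(2\ell)}\Big),$$
*and this rate is attained without knowledge of the eigenvectors of $H$.*

*Proof.* In the first case, $\tau/\ell\le\lambda_1/\sqrt\ell\le\kappa j_\ell^p\lambda_{j_\ell}/\sqrt\ell=O(\lambda_{j_\ell})$. In the second, $\tau_\varepsilon=d^{1-p}=\Theta(\tau)$. In the third, $\tau=O(1)$, so again $\tau/\ell=O(\lambda_{j_\ell})$. The three rates follow from Theorem 3.

For $p>1$ we also have

$$\log\det(I+H/\mu)\le\int_0^\infty\log\Big(1+\frac{t^{-p}}\mu\Big)\,dt=C_p\,\mu^{-1/p}.$$

For large $\ell$, apply Theorem 1(b) with $\mu=\max\{(8C_p/\log\ell)^p,\mu_\ell/2\}=\Theta(\mu_\ell)$. For bounded $\ell$, use Lemma 5. Neither algorithm uses the eigenvectors. ∎

**Remark 2.** The case $p=0$ shows that, for a flat spectrum and under the conditions of Corollary 4, the dependence of (1.1) on $H$, $\ell$ and $\varepsilon$ is optimal up to its logarithm. For power laws with $p>0$, the first term of (1.1) can be divided by $\log^p(2\ell)$ and by no factor of larger order.

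**Remark 3.** For $\ell<(\tau/\lambda_1)^2$ and a general regular spectrum, the second terms in Theorem 3 can differ. If $\lambda_dU\ge C$, then $\lambda_i\le\tau_\varepsilon/i$ for all $i$, so the gap is at most a factor $\log(ed)$. We have not closed this gap, which occurs for $\lambda_i=1/i$.

## 5 Conclusion

For regular spectra, exact values and the parameter range (4.4), a batch of size $\ell$ has two effects. It divides the trace term by $\ell$, and it removes the cost of the first $\Theta(\log\ell)$ eigenvalues. Our lower bound shows that the second effect cannot be improved by more than a constant factor, even with gradients.

These results count rounds and do not bound computation, and the constants have not been optimized. The net jump uses $H$, and we do not know whether its rate can be attained without the eigenvectors when the spectrum decays slowly. Theorems 1 and 2 also apply to irregular spectra, but need not match there. We have not treated the stochastic problem.

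## Appendix A: Useful Lemmas

In this appendix, $S\in\mathbb R^{d\times n}$ has independent standard Gaussian entries, and $A\succeq0$ is a fixed matrix.

**Lemma A.1.**

*(a) For $t\ge0$, with probability at least $1-e^{-t^2/2}$,*

$$\|A^{1/2}S\|\le\sqrt{\mathrm{tr}(A)}+(\sqrt n+t)\sqrt{\|A\|}.$$

*(b) A $\chi^2$ variable with $m$ degrees of freedom lies in $[m/4,4m]$ with probability at least $1-2e^{-m/4}$.*

Part (a) combines the Chevet–Gordon inequality with Gaussian concentration; see Halko et al. (2011, Propositions 10.1 and 10.3). Part (b) is the Chernoff bound $(ve^{1-v})^{m/2}$ at $v=1/4$ and $v=4$.

**Lemma A.2.** *We have $\mathbb E\det(I+S^\top AS)\le\det(I+nA)$.*

*Proof.* By rotational invariance, assume that $A$ is diagonal. Let $r_i$ be the rows of $S$. Hadamard's inequality gives

$$\det(I+S^\top AS)=\det(I+A^{1/2}SS^\top A^{1/2})\le\prod_i(1+A_{ii}\|r_i\|^2).$$

The rows are independent, and $\mathbb E\|r_i\|^2=n$. ∎

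**Lemma A.3.** *Under Assumption 1, if $\|y-x\|_H\le1/(2L_1\sqrt{\lambda_1})$, then $L(y)\le3L(x)$.*

*Proof.* The claim is trivial if $L_1=0$. Otherwise let $R=1/(2L_1\sqrt{\lambda_1})$, and choose $h$ of Euclidean length $R/\sqrt{\lambda_1}$ in the direction of $\nabla f(y)-\nabla f(x)$. Then $\|h\|_H\le R$.

Write $\mathcal D(a,b)=f(b)-f(a)-\langle\nabla f(a),b-a\rangle$. Three applications of Assumption 1 give

$$\langle\nabla f(y)-\nabla f(x),h\rangle=\mathcal D(x,y+h)-\mathcal D(x,y)-\mathcal D(y,y+h)\le\frac{R^2}2\big(5L(x)+L(y)\big).$$

Therefore

$$L(y)-L(x)\le L_1\|\nabla f(y)-\nabla f(x)\|\le\frac{5L(x)+L(y)}4,$$

which rearranges to $L(y)\le3L(x)$. ∎
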